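# On Unfolded Pursuits, Free Weights and the Sufficiency of the Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unfolding a pursuit algorithm yields a network whose weights are the dictionaries of the signal model. Sulam, Aberdam, Beck and Elad found that releasing these weights for training brings little gain, and left the explanation open. We prove a general principle of this kind. Every network of bounded depth, linear width and bounded weight norms is matched by one that has the same number of nonlinear layers and multiplies only by the dictionaries, their transposes, and matrices with a bounded number of nonzeros per row and column. The dictionaries are arbitrary: they may be coherent, convolutional or trained. The principle covers a broad class of multi-layer signal models, and applies both to the recovery error and to the multi-layer Basis Pursuit objective.

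For a convolutional network with $c$ channels, $O(c)$ learned parameters therefore do the work of order $c^2$. For large images, a bounded number of training examples suffices to match the best such network. If the dictionaries are incoherent, the sparse matrices can be removed as well, and an example shows that in general they cannot. The main tool is a central limit theorem for networks with arbitrary deterministic weights.

## 1 Introduction

Sparse models offer a way to derive a network architecture from assumptions on the data. In the multi-layer sparse model [2], [3], a signal $\gamma_0$ has sparse representations linked by $\gamma_{\ell-1}=D_\ell\gamma_\ell$, for $\ell=1,\dots,L$. Write $D_{(\ell,L)}=D_\ell\cdots D_L$, with $D_{(L+1,L)}$ the identity on the last layer. Given a noisy observation $y$, Sulam, Aberdam, Beck and Elad [1] estimate $\gamma_L$ by the multi-layer Basis Pursuit problem

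$$
(P):\qquad \min_\gamma\ \mathcal L_y(\gamma)=\tfrac12\|y-D_{(1,L)}\gamma\|_2^2+\sum_{\ell=1}^L\lambda_\ell\|D_{(\ell+1,L)}\gamma\|_1 .
$$

One iteration of their solver, ML-ISTA, is the forward pass of a convolutional network, and later iterations reuse the same filters. They compared it with ML-LISTA, which has twice as many parameters, and with an "All-Free" network in which every filter is trained separately. Neither did appreciably better.

Behind this experiment lies a question that goes back to Learned ISTA [4]. A free network can store the result of any computation on the dictionaries in its dense matrices. Can it use them to do something that no unfolded pursuit of the same depth can do?

Earlier work answers restricted versions of this question.

- For one dictionary and the Learned ISTA parametrization, convergence as the depth grows forces the weights into a coupled form [6], [8], and analytic weights attain the optimal order of convergence [7]. Moreau and Bruna [5] relate the possible acceleration to a factorization of the Gram matrix.
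- For random matrices, Borgerding, Schniter and Rangan [9] observed that a trained network reproduces the performance of a message passing algorithm. Karan et al. [12] prove that the denoisers of such an algorithm can be learned when its matrices are held fixed.
- The optimality theorems of [10], [11] compare message passing with methods that are already restricted to multiply by the given random matrix, or by functions of it.

These results do not cover a competitor with arbitrary weights together with arbitrary dictionaries.

In this work we treat both at once. We show that dense learned matrices are unnecessary: the dictionaries and sparse matrices suffice, with no increase in nonlinear depth (Theorem 2.1). We assume no randomness or incoherence of the dictionaries and no product form of the prior, so there is in general no state evolution recursion and no known optimal algorithm to compare with. We then show that incoherence removes the need for the sparse matrices (Theorem 3.1).

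## 2 Free Networks and Pursuit Networks

### 2.1 Networks

Let $n$ be the total number of entries, or *sites*, in layers $0,\dots,L$. All vectors lie in $\mathbb R^n$, and each $D_\ell$ is viewed as an $n\times n$ matrix that vanishes outside one block.

A finite group $\Gamma$ acts freely on the sites and preserves the layers. Throughout, all matrices commute with $\Gamma$, and all biases and activations are constant on its orbits. For convolutional models with circular boundaries, $\Gamma$ is the group of translations and $c=n/|\Gamma|$ counts the channels. The trivial group is always allowed, and gives fully connected networks.

A **network of size $C$** is a list of at most $C$ vectors that begins with its inputs and ends with its output. Each new vector $v$ is obtained from the earlier vectors $v^1,\dots,v^r$ by one of two steps:

- a *linear step* $v=\sum_sW_sv^s+b$, with $\|W_s\|_2\le C$;
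- a *local step* $v_i=F_i(v^1_i,\dots,v^r_i)$, where every $F_i$ is $C$-Lipschitz.

The **depth** is the largest number of local steps on a path from an input to the output. This definition covers layers of width $O(n)$, skip connections, thresholding, ReLUs and max-pooling over bounded windows. It includes ML-LISTA and the All-Free network whenever their weight norms are bounded.

A **pursuit network of size $C$** is a network of size $C$ in which every $W_s$ is some $D_\ell$, some $D_\ell^T$, or a matrix with at most $C$ nonzeros in each row and column. ML-ISTA, ML-FISTA and the unfolded Layered Basis Pursuit are examples.

### 2.2 Signal Models

Let $\omega^1,\omega^2,\dots$ be independent standard Gaussian vectors in $\mathbb R^n$, called *sources*. A **task** is a pair $(y,t)$ of functions of the sources, an observation and a target.

The task has **profile** $\varphi$ if, for every $\delta\in(0,1]$, each of $y$ and $t$ is within $\delta\sqrt n$ in $L^2$ of the output of a pursuit network of size $\varphi(\delta)$ applied to the first few sources. This expresses that the data come from the dictionaries. The following tasks have profiles independent of $n$.

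1. *Synthesis.* The entries of $\gamma_L$ are independent with any fixed law of finite variance, $\gamma_{\ell-1}=D_\ell\gamma_\ell$, and $y$ is $\gamma_0$ plus Gaussian noise. The target is $(\gamma_0,\dots,\gamma_L)$. Such a law is the image of a Gaussian under an $L^2$ function, which Lipschitz functions approximate. One may also insert thresholds between the layers, or make the entries dependent through sparse filters.

2. *Prescribed zeros in every layer,* in the spirit of [3]. Let $Z_\ell$ be diagonal masks with independent $0/1$ entries, and let $\gamma_L$ be the projection of a Gaussian vector onto the kernel of $H=\sum_\ell D_{(\ell+1,L)}^TZ_\ell D_{(\ell+1,L)}$. Iterating $I-\eta H$ approximates the projection. The profile is independent of $n$ if the expected fraction of eigenvalues of $H$ in $(0,\delta)$ tends to zero with $\delta$, uniformly in $n$.

3. *Imitating the pursuit.* With $y$ as above, $t$ minimizes $\mathcal L_y(\gamma)+\mu\|\gamma\|_2^2$ for a fixed $\mu>0$. Gradient descent on a smoothed objective supplies the approximating networks.

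### 2.3 Sufficiency of the Dictionaries

We can now state the main result. Its proof and those of its corollaries are given in Section 4.

**Theorem 2.1.** *For all $K$, $C$, $\varphi$ and $\varepsilon>0$ there is an $M$ with the following property. Take any $n$ and $\Gamma$, any $L\le C$ dictionaries with $\|D_\ell\|_2\le C$, and any task of profile $\varphi$. For every network $\mathcal N$ of size $C$ and depth $K$, there is a pursuit network $\mathcal P$ of size $M$ and depth at most $K$ such that*

$$
\Big|\,\mathbb E\,\big(\mathcal N(y)-\mathcal P(y)\big)^T\mathcal Q\big(\mathcal P(y),y,t\big)\Big|\le\varepsilon n \tag{1}
$$

*for every pursuit network $\mathcal Q$ of size $C$.*

Taking $\mathcal Q$ to be the gradient of a convex loss gives the following.

**Corollary 2.1.1.** *In the same setting, with $0\le\lambda_\ell\le C$, one can choose $M$ and $\mathcal P$ so that*

$$
\mathbb E\|\mathcal P(y)-t\|_2^2+\mathbb E\|\mathcal N(y)-\mathcal P(y)\|_2^2\le\mathbb E\|\mathcal N(y)-t\|_2^2+\varepsilon n, \tag{2}
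$$

$$
\mathbb E\,\mathcal L_y(\mathcal P(y))\le\mathbb E\,\mathcal L_y(\mathcal N(y))+\varepsilon n. \tag{3}
$$

A pursuit network has only $O(c)$ weights besides the dictionaries, which makes it very cheap to learn.

**Corollary 2.1.2.** *For all $K$, $C$, $\varphi$ and $\varepsilon>0$ there is an $M$ with the following property. For any dictionaries as above, there is a finite family of pursuit networks of size $M$ and depth at most $K$, not depending on the task. Take any task of profile $\varphi$ with $\mathbb E\|y\|_2^2+\mathbb E\|t\|_2^2\le Cn$, and minimize the empirical squared error over this family on*

$$
T\ge M\big(1+(\log n)/|\Gamma|\big)
$$

*independent examples. With probability at least $1-\varepsilon$, the mean squared error of the result exceeds that of any network of size $C$ and depth $K$ by at most $\varepsilon n$.*

Since $M$ does not grow with $n$, pursuit networks have far too few parameters to approximate a general $\mathcal N$. The network $\mathcal P$ is instead a projection of $\mathcal N$, as in the Rao–Blackwell theorem. By (2), whatever the free network computes beyond this projection only adds to its error. The use of one orthogonality condition to control many losses also appears in [18].

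The proof does not use the chain structure of the dictionaries, so a blur or a sampling operator may be listed among them. The theorem thus also supports the common design that alternates a forward operator with small learned filters, as in [17].

## 3 Fully Tied Networks

We next ask when the sparse matrices can be dropped. A *layer scalar* is a diagonal matrix that is constant on each layer. A network is **tied** if:

- each of its matrices is a dictionary, a transposed dictionary or a layer scalar;
- each $F_i$ depends only on the layer of $i$;
- its biases serve only to center the inputs and the results of local steps, and to shift the output.

Apart from these biases, a tied network is described by a bounded number of scalars and of functions of a few variables. A task has *tied profile* $\varphi$ if its approximating networks are tied.

Let $\operatorname{av}(A)$ be the layer scalar obtained by averaging the diagonal of $A$ over each layer. The dictionaries are **$M$-incoherent** if every product $A$ of at most $M$ factors $D_\ell$ or $D_\ell^T$ satisfies

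$$
\sum_{i,j}\big(A-\operatorname{av}(A)\big)_{ij}^4\le n/M .
$$

For large $n$, this holds with high probability for independent normalized Gaussian dictionaries, because rotational invariance makes the expected left side $O(1)$. It also holds for a unit-norm tight frame of bounded redundancy whose entries and mutual coherence are small.

**Theorem 3.1.** *In Theorem 2.1, $M$ can be chosen so that the following also holds. If the dictionaries are $M$-incoherent and the task has tied profile $\varphi$, then there is a tied $\mathcal P$ of size $M$ and depth at most $K$ that satisfies (1) for all tied $\mathcal Q$ of size $C$. In particular, a tied network satisfies (2). If $y$ has a symmetric law, a tied network satisfies (3).*

The incoherence assumption cannot simply be removed. Let $L=1$ and let $D_1$ be block diagonal, each block a planar rotation by $30^\circ$. Let $y$ be standard Gaussian on layer $0$, and let $t=(D_1^T\sin y)^2$ entrywise. This task has a tied profile, since the square is applied only to bounded numbers.

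In a block with inputs $y_1,y_2$, each target entry is a combination of $\sin^2y_1$, $\sin^2y_2$ and $\cos(y_1\pm y_2)$, with nonzero coefficients. A pursuit network of depth one therefore computes $t$ exactly.

A tied network of depth one produces only sums of ridge functions in the directions $0^\circ$, $30^\circ$, $90^\circ$ and $120^\circ$. The product of the four corresponding directional derivatives annihilates these sums and their $L^2$ limits, as distributions. It does not annihilate $t$. So every tied network of depth one, of any size, has error at least a fixed positive multiple of $n$.

Freeing weights can thus help when the dictionaries are coherent, and Theorem 2.1 says that sparse connections capture the whole gain.

## 4 Proofs of Main Theorems

### 4.1 Passing to the Limit

We argue by compactness. Consider a sequence of instances indexed by $k$, with fixed $L$ and uniformly bounded dictionaries. Both $n$ and $\Gamma$ may depend on $k$, which we suppress. Limits in $k$ are taken along a fixed free ultrafilter. Bounded sequences then converge, and anything with finitely many possible values, such as the wiring of a network of bounded size, may be treated as constant. In Sections 4.1–4.4, $C$ denotes constants independent of $k$.

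**Matrices.** A sequence of matrices is *bounded* if its spectral norms are bounded. It is *sparse* if, in addition, the numbers of nonzeros per row and column are bounded. By edge coloring on the $\Gamma$-orbits, a sparse matrix is a finite sum of products $\Lambda\Pi$, with $\Lambda$ bounded and diagonal and $\Pi$ a partial permutation.

Put $\langle A,B\rangle=\lim n^{-1}\operatorname{tr}A^TB$, with norm $|A|$. A bounded matrix is *flat* if it is orthogonal to every sparse matrix. Equivalently,

$$
\lim n^{-1}\sum_{i,j}A_{ij}^4=0. \tag{4}
$$

Indeed, the entries of a bounded matrix that exceed $\delta$ in absolute value form a sparse matrix, and the other entries contribute $O(\delta^2)$ to (4). The converse is Hölder's inequality. A sparse matrix times a flat matrix is flat.

Let $\mathfrak B$ be an algebra of bounded matrices closed under transposition. Let $\overline{\mathfrak B}$ consist of the $|\cdot|$-limits of members of $\mathfrak B$ that share a bound on their spectral norms. This is again such an algebra. The next lemma is a form of Kaplansky's density theorem.

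**Lemma 4.1.** *Every bounded $W$ is the sum of a member of $\overline{\mathfrak B}$ and a bounded matrix orthogonal to $\mathfrak B$.*

*Proof.* Take $A_j\in\mathfrak B$ whose distances to $W$ tend to the infimum, and let $\rho>0$ bound $\|W\|_2$. Truncating the singular values of $A_j$ at $\rho$ is the Frobenius projection onto a convex set containing $W$, so it does not increase the distance. The truncation is $A_jh(A_j^TA_j)$ for a continuous $h$. Approximating $h$ by a polynomial, we may assume $\|A_j\|_2\le\rho+1$. By the parallelogram law, $(A_j)$ is Cauchy. Its limit, realized by a diagonal choice $j=j(k)$, is the orthogonal projection of $W$. ∎

In particular, every bounded matrix is a flat matrix plus a limit of sparse ones. We call these its *flat* and *sparse parts*.

**Fields.** For sequences of centered random vectors put $\langle f,g\rangle=\lim n^{-1}\mathbb E f^Tg$, and identify sequences at distance zero. A *field* is a limit, in this norm, of centered outputs of networks of bounded size applied to the sources. By the same diagonal argument, the fields form a Hilbert space.

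A *local map* $F=(F_i)$ is a uniformly Lipschitz family of functions. For a finite tuple of fields $f=(f^1,\dots,f^r)$, we write $F(f)$ for the centered vector with entries $F_i(f_i)-\mathbb EF_i(f_i)$. Biases are absorbed into the $F_i$.

Call $F$ *smooth* if the $F_i$ are $C^2$ with uniformly bounded first and second derivatives. By mollification, every local map is a uniform limit of smooth ones. For smooth $F$, define

$$
F^\circ(f)=F(f)-\sum_s\Lambda_sf^s,\qquad \Lambda_s=\operatorname{diag}\big(\mathbb E\,\partial_sF_i(f_i)\big). \tag{5}
$$

We use the Gaussian Poincaré inequalities $\mathbb E|X-\mathbb EX|^p\le C\,\mathbb E\|\nabla X\|_2^p$ for $p=2,4$. They show that a centered network output has a bounded covariance matrix and entries with bounded fourth moments. By approximation we obtain three facts about fields.

- The variances $\mathbb Ef_i^2$ are uniformly integrable with respect to a uniformly chosen site.
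- If the $A_j$ are uniformly bounded and $|A_j-A|\to0$, then $A_jf\to Af$. Hence a closed subspace stable under $\mathfrak B$ is stable under $\overline{\mathfrak B}$.
- The map $f\mapsto F^\circ(f)$ is continuous. This follows from the first fact, since the coefficients in (5) are bounded and depend on $f_i$ in a Lipschitz way.

### 4.2 A Central Limit Theorem for Arbitrary Weights

Write $\mu_i\approx\nu_i$ if $\lim n^{-1}\sum_iW_2^2(\mu_i,\nu_i)=0$, where $W_2$ is the Wasserstein distance.

**Lemma 4.2.** *There is a closed space of fields $\mathcal G$ that contains $W\omega^j$ for every bounded $W$ and is stable under sparse matrices. For every tuple $g$ in $\mathcal G$:*

*(a) $\operatorname{law}(g_i)\approx N(0,\operatorname{Cov}g_i)$;*

*(b) $AF^\circ(g)\in\mathcal G$ for every flat $A$ and every smooth $F$.*

The correction (5) is the divergence-free device of Ma and Ping [13]. Dudeja, Lu and Sen [14] proved Gaussian limits for such iterations with semi-random matrices. Here the matrices are deterministic and may be related to one another in any way. The separation of a few influential terms from a Gaussian remainder resembles the regularity lemma for polynomials in [16].

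*Proof.* Consider a network of bounded size on the sources, with $d$ smooth local steps. Stack the results of these steps into $\Phi\in\mathbb R^{dn}$ and the sources into $\omega$. Then

$$
\Phi_j=F_j(a^1_j,\dots,a^r_j),\qquad a^s=W^s\Phi+U^s\omega+\text{const},
$$

where the $W^s$ are strictly block lower triangular. Let $F^s$ and $F^{ss'}$ be the diagonal matrices of first and second partial derivatives at these arguments. Put

$$
B=\Big(I-\sum_sF^sW^s\Big)^{-1},\qquad \bar B=\mathbb EB .
$$

Both matrices are bounded and block unitriangular, so $\bar B^{-1}$ is bounded. The Jacobians $J^s=\nabla a^s$ are bounded too.

For a scalar $f=v^T\Phi+u^T\omega$, let $b=B^Tv$ be its back-propagated vector, and let $\beta=\mathbb Eb$. Differentiation gives

$$
\nabla^2f=\sum_{s,s'}(J^s)^T\operatorname{diag}(b)F^{ss'}J^{s'},\qquad
\nabla b=\sum_{s,s'}B^T(W^s)^T\operatorname{diag}(b)F^{ss'}J^{s'} .
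$$

The matrix $B^T(W^s)^T$ is strictly block upper triangular. Write $b_{[p]}$ for the $p$-th block of $b$, and $S_4$ for the Schatten 4-norm. The sum of the fourth powers of the row norms of a matrix is at most the fourth power of its $S_4$ norm. Poincaré's inequality therefore gives

$$
\mathbb E\|b_{[p]}-\beta_{[p]}\|_4^4\le C\,\mathbb E\|\nabla b_{[p]}\|_{S_4}^4\le C\sum_{q>p}\mathbb E\|b_{[q]}\|_4^4 .
$$

Downward induction on $p$ yields $\mathbb E\|b\|_4^4\le C\|\beta\|_4^4$. Hence

$$
\mathbb E\|\nabla^2f\|_2^4+\mathbb E\|\nabla b\|_2^4\le C\|\beta\|_4^4 . \tag{6}
$$

Call a field *basic* if it has the form

$$
g=A\bar B^{-1}(\Phi-\mathbb E\Phi)+U\omega,
$$

where $U$ is bounded and the blocks of $A$ are flat. The vector $\beta$ of the entry $g_i$ is the $i$-th row $A_i$. Running networks in parallel shows that the basic fields form a linear space, and this space is stable under sparse matrices. Let $\mathcal G$ be its closure.

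(a) Chatterjee's second order Poincaré inequality [15, Theorem 2.2] states the following. If $f$ is a $C^2$ function of a standard Gaussian vector, with finite fourth moment and variance $\sigma^2>0$, then its total variation distance to the normal law with the same mean and variance is at most

$$
2\sqrt5\,\sigma^{-2}\big(\mathbb E\|\nabla f\|_2^4\big)^{1/4}\big(\mathbb E\|\nabla^2f\|_2^4\big)^{1/4}.
$$

Apply this and (6) to linear combinations of the entries $g^s_i$ of a basic tuple. Combinations whose variance tends to zero need no argument. Since fourth moments are bounded, the Cramér–Wold theorem shows that $W_2(\operatorname{law}(g_i),N(0,\operatorname{Cov}g_i))$ tends to zero as $\sum_s\|A^s_i\|_4$ does. By (4), the latter quantity is small at all but a vanishing fraction of the sites. This proves (a) for basic tuples. It passes to limits, because the Gaussian laws of two tuples can be coupled through their joint covariance.

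(b) By continuity we may assume that $g$ is basic. Append $\Psi=F^\circ(g)$ to the network as one more local step. The new mean matrix is

$$
\begin{pmatrix}\bar B&0\\ R&I\end{pmatrix},\qquad
R_i^T=\sum_s\mathbb E\Big[\big(\partial_sF_i(g_i)-\mathbb E\,\partial_sF_i(g_i)\big)\,b^{s,i}\Big],
$$

where $b^{s,i}$ is the back-propagated vector of $g^s_i$. For any unit vector $w$, Cauchy–Schwarz, Poincaré's inequality and (6) give

$$
|R_iw|\le C\sum_s\operatorname{Var}(w^Tb^{s,i})^{1/2}\le C\sum_s\|A^s_i\|_4 .
$$

Thus $|R|=0$. For flat $A$, the field $A\big(\Psi-R\bar B^{-1}(\Phi-\mathbb E\Phi)\big)$ is basic for the enlarged network. It equals $A\Psi$, because $|R|=0$ and $\Phi$ has bounded covariance. ∎

We call $F^\circ(g)$, with $g$ in $\mathcal G$, an *innovation* of $g$. Innovations form a linear space, whose closure we denote by $\mathcal I$. The field $\Lambda\Pi F^\circ(g)$ is an innovation of $\Pi g$, so $\mathcal I$ is stable under sparse matrices. Moreover,

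$$
\mathcal I\perp\mathcal G,\qquad A\,\mathcal I\subset\mathcal G\quad\text{for every flat }A. \tag{7}
$$

The inclusion is part (b). For the orthogonality, take $h\in\mathcal G$ and replace $(g_i,h_i)$ by a Gaussian vector, using (a). Gaussian integration by parts expresses $\mathbb E[F^\circ(g)_ih_i]$ as a sum of covariances multiplied by mean derivatives of the corrected map. These mean derivatives are bounded and tend to zero on average. Uniform integrability completes the argument.

Two tuples are *independent* if $\operatorname{law}(f_i,f'_i)\approx\operatorname{law}(f_i)\otimes\operatorname{law}(f'_i)$. This property is preserved by local maps on each side and by limits. We have the following criterion:

$$
g,g'\text{ in }\mathcal G\text{ are independent if }\langle g^s,\Lambda g'^{\,s'}\rangle=0\text{ for all }s,s'\text{ and all bounded diagonal }\Lambda. \tag{8}
$$

To see this, choose signs for $\Lambda$. The cross-covariances at each site then vanish in mean absolute value. Now use (a) and the standard bound $W_2^2(N(0,\Sigma),N(0,\Sigma'))\le\|\Sigma-\Sigma'\|_*$, where $\|\cdot\|_*$ is the nuclear norm.

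### 4.3 The Fields Generated by the Dictionaries

We treat the two theorems together.

- **Case I (Theorem 2.1).** The algebra $\mathfrak A$ is generated by the dictionaries, their transposes and the sparse matrices. Pursuit networks and all local maps are *admissible*.
- **Case II (Theorem 3.1).** The $k$-th instance is $k$-incoherent. The algebra $\mathfrak A$ is generated by the dictionaries, their transposes and the bounded layer scalars. Tied networks and local maps depending only on the layer are admissible.

In Case II, every $A\in\overline{\mathfrak A}$ is $\operatorname{av}(A)$ plus a flat matrix. Consequently,

$$
S\perp\mathfrak A\quad\text{whenever }S\text{ is sparse and }\operatorname{av}(S)=0\qquad\text{(Case II)}. \tag{9}
$$

In both cases, $\overline{\mathfrak A}$ contains the sparse and flat parts of its members.

Let $\mathcal T$ be the closure of the centered outputs of admissible networks of bounded size on the sources. It is the smallest closed space that contains the sources and is stable under $\mathfrak A$ and admissible maps. Put $\mathcal T^G=\mathcal T\cap\mathcal G$. Let $\mathcal T^I$ be the closure of the innovations $F^\circ(g)$ with $F$ admissible and $g$ in $\mathcal T^G$.

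**Lemma 4.3.**

*(a) $\mathcal T=\mathcal T^G\oplus\mathcal T^I$. It is the closed span of the fields $A\chi$, where $A\in\overline{\mathfrak A}$ and $\chi$ is a source or lies in $\mathcal T^I$.*

*(b) If $W$ is bounded and $W\perp\mathfrak A$, then $W\mathcal T\perp\mathcal T$.*

*(c) In Case II, every tuple $f$ in $\mathcal T$ satisfies $\operatorname{law}(f_i)\approx\mu_i$ for laws $\mu_i$ that depend only on the layer of $i$.*

*Proof.* Let $\mathcal T_0$ be the span of the $A\omega^j$ with $A\in\overline{\mathfrak A}$. Let $\mathcal T_{p+1}$ be spanned by $\mathcal T_p$ and the fields $AF^\circ(g)$, with $A\in\overline{\mathfrak A}$, $F$ admissible and $g$ in $\mathcal T_p\cap\mathcal G$.

We first prove (b) for each $\mathcal T_p$, by induction. If $W\perp\mathfrak A$, then $A^TWA'\perp\mathfrak A$ for all $A,A'\in\overline{\mathfrak A}$. It therefore suffices to show $\langle\chi,W\chi'\rangle=0$ for sources and innovations.

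For two sources, this number is $0$ or $\langle I,W\rangle=0$. For a source and an innovation, it vanishes by (7). For two innovations, the flat part of $W$ contributes nothing, again by (7). In Case I, $W$ is flat, so the induction step is complete.

In Case II, let $\chi$ and $\chi'$ be innovations of tuples $g$ and $g'$ in $\mathcal T_p\cap\mathcal G$. The induction hypothesis and (9) have two consequences.

- Let $\kappa_i$ be the covariance at site $i$ of two members of these tuples, and let $\bar\kappa_i$ be its layer average. Test with $\Lambda-\operatorname{av}(\Lambda)$, where $\Lambda=\operatorname{diag}(\operatorname{sign}(\kappa_i-\bar\kappa_i))$. This gives $\lim n^{-1}\sum_i|\kappa_i-\bar\kappa_i|=0$. By Lemma 4.2(a), property (c) holds for $(g,g')$, and hence for $(\chi,\chi')$.
- If $\Pi$ is a partial permutation with zero diagonal, then $g$ and $\Pi g'$ are independent, by (8). Hence $\langle\chi,\Lambda\Pi\chi'\rangle=0$.

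Thus $\langle\chi,S\chi'\rangle=0$ for every sparse $S$ with $\operatorname{av}(S)=0$. The sparse part of $W$ is orthogonal to the layer scalars, so it is a limit of such matrices. This completes the induction.

Now let $\mathcal T'$ be the closure of $\bigcup_p\mathcal T_p$. Split $A$ into its flat and sparse parts in $AF^\circ(g)$. The flat part gives a member of $\mathcal T_{p+1}\cap\mathcal G$. The sparse part gives a limit of admissible innovations of tuples in $\mathcal T_p\cap\mathcal G$. So $\mathcal T'$ has the decomposition asserted in (a).

For these tuples and admissible $F$, the matrices $\Lambda_s$ in (5) belong to $\mathfrak A$ up to a matrix of norm zero. In Case II this follows from (c). Therefore $\mathcal T'\subset\mathcal T$, and every member of $\mathcal T'$ is a limit of admissible maps of such tuples. Since $F(g)=F^\circ(g)+\sum_s\Lambda_sg^s$, the space $\mathcal T'$ is stable under admissible maps. It follows that $\mathcal T'=\mathcal T$. Properties (b) and (c) pass to limits. ∎

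### 4.4 Projection Preserves Depth

Suppose that $y$, after centering, lies in $\mathcal T$. Let $\mathcal V_K$ be the closure of the centered outputs of all networks of bounded size and depth at most $K$ applied to $y$. Define $\mathcal U_K\subset\mathcal T$ in the same way with admissible networks. Let $\mathcal E_K$ be the orthogonal complement of $\mathcal U_K$ in $\mathcal T$.

**Lemma 4.4.** *For every $K$, $\mathcal E_K\perp\mathcal V_K$. Equivalently, the orthogonal projection onto $\mathcal T$ maps $\mathcal V_K$ into $\mathcal U_K$.*

*Proof.* **Step 1: one free operation.** For bounded $W$ and any local map $F$,

$$
\langle e,Wu\rangle=0\qquad(e\in\mathcal E_K,\ u\in\mathcal U_K), \tag{10}
$$

$$
\langle e,F(u)\rangle=0\qquad(e\in\mathcal E_{K+1},\ u\text{ a tuple in }\mathcal U_K). \tag{11}
$$

For (10), split $W$ by Lemma 4.1 with $\mathfrak B=\mathfrak A$. The first part preserves $\mathcal U_K$, and Lemma 4.3(b) applies to the second.

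In Case I, (11) holds because $F(u)\in\mathcal U_{K+1}$. In Case II, normalize $F_i(0)=0$. Lemma 4.3(c), applied to $(e,u)$, lets us replace each $F_i$ by the average of these functions over its layer without changing the inner product. The averaged map is admissible, which gives (11).

**Step 2: a normal form for free networks.** Let $\mathcal S^G$ and $\mathcal S^I$ be the closed spans of the images of $\mathcal T^G$ and $\mathcal T^I$ under sparse matrices. Then $\mathcal S^G\subset\mathcal G$, and each member of $\mathcal S^I$ is a limit of innovations of tuples in $\mathcal S^G$. Put

$$
\mathcal S=\mathcal S^G\oplus\mathcal S^I,\qquad \mathcal R=\mathcal G\oplus\mathcal S^I .
$$

Both spaces are stable under sparse matrices. In Lemma 4.3(a), split $WA$ into its sparse and flat parts. By (7), this shows that

$$
W\mathcal S\subset\mathcal R\quad\text{for every bounded }W. \tag{12}
$$

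We also claim that

$$
F^\circ(g)\in\mathcal S^G\oplus\mathcal I\quad\text{for every tuple }g\text{ in }\mathcal R. \tag{13}
$$

By continuity, assume $g=\tilde g+H(x)$, with $\tilde g$ in $\mathcal G$, $x$ in $\mathcal S^G$, and $H$ a tuple of smooth local maps. Then $F^\circ(g)$ is a smooth local map of $(\tilde g,x)$. By (5), its mean derivatives in the variables $\tilde g$ vanish. It therefore differs from an innovation of $(\tilde g,x)$ only by diagonal multiples of the members of $x$. This proves (13).

We now prove two statements by induction on $K$.

- (A$_K$) Every member of $\mathcal V_K$ is a limit of fields $F(g)$, with $F$ smooth and $g$ in $\mathcal R\cap\mathcal V_K$.
- (B$_K$) $\mathcal V_{K+1}$ is the closed span of the fields $Wy$ and $WF^\circ(g)$, with $W$ bounded and $g$ in $\mathcal R\cap\mathcal V_K$.

Statement (A$_0$) follows from (12). Given (A$_K$), the space $\mathcal V_{K+1}$ is the closed span of the fields $WF(g)$. Each differs from $WF^\circ(g)$ by a member of $\mathcal V_K$. Together with (B$_{K-1}$), or with the definition of $\mathcal V_0$ when $K=0$, this gives (B$_K$).

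To obtain (A$_{K+1}$), split $W$ in $WF^\circ(g)$. The flat part gives a member of $\mathcal R\cap\mathcal V_{K+1}$, by (13), (7) and (12). The sparse part gives a limit of local maps of fields $\Pi g^s\in\mathcal R\cap\mathcal V_K$.

**Step 3: averaging out the rest of the network.** Assume $\mathcal E_K\perp\mathcal V_K$. We claim that, for every local map $F$,

$$
\langle e,F(g)\rangle=0\qquad(e\in\mathcal E_{K+1},\ g\text{ a tuple in }\mathcal R\cap\mathcal V_K). \tag{14}
$$

Define $\mathcal D=\mathcal D^G\oplus\mathcal D^I$ in the same way as $\mathcal S$, using only diagonal matrices. Write $g=u+g'$, where $u$ is the componentwise projection onto $\mathcal D$.

By (10), $\mathcal D$ is the orthogonal sum of the closed spans of the diagonal multiples of $\mathcal U_K$ and of $\mathcal E_K$. Since $\mathcal V_K$ is stable under diagonal matrices, our assumption makes $g$ orthogonal to the second summand. So $u$ lies in the first.

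The members of $g'$ lie in $(\mathcal G\ominus\mathcal D^G)\oplus(\mathcal S^I\ominus\mathcal D^I)$. In Case I the second summand is zero. In Case II, (9) and Lemma 4.3(b) identify it as the closed span of the fields $\Lambda\Pi\chi$, where $\chi\in\mathcal T^I$ and $\Pi$ has zero diagonal. These fields are limits of innovations of tuples in $\Pi\mathcal T^G$. For the same reason, $\Pi\mathcal T^G\subset\mathcal G\ominus\mathcal D^G$.

In both cases, $g'$ is a limit of local maps of tuples in $\mathcal G\ominus\mathcal D^G$, while $(e,u)$ is a limit of local maps of tuples in $\mathcal D^G$. By (8), the two are independent. Hence

$$
\langle e,F(u+g')\rangle=\langle e,\bar F(u)\rangle,\qquad \bar F_i(z)=\mathbb E\,F_i(z+g'_i).
$$

The field $\bar F(u)$ is a limit of local maps of tuples in $\mathcal U_K$. Now (11) gives (14).

**Step 4: the induction.** The case $K=0$ follows from (10). Assume $\mathcal E_K\perp\mathcal V_K$, and let $e\in\mathcal E_{K+1}$. By (B$_K$) and (10), it suffices to show $\langle W^Te,f\rangle=0$ for $f=F^\circ(g)$, with $g$ in $\mathcal R\cap\mathcal V_K$.

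Write $f=f_1+f_2$, where $f_1$ is the projection onto $\mathcal S$. By (13), $f_2\in\mathcal I\ominus\mathcal S^I$. This space is orthogonal to $\mathcal R$, which contains $W^Te$ by (12). So $\langle W^Te,f_2\rangle=0$.

By (10), $\mathcal S$ is the orthogonal sum of the closed spans of the sparse images of $\mathcal U_{K+1}$ and of $\mathcal E_{K+1}$. For sparse $S$, the field $S^Tf$ is a local map of a tuple in $\mathcal R\cap\mathcal V_K$. Thus (14) makes $f$ orthogonal to the second summand. So $f_1$ lies in the first, and (10) gives $\langle W^Te,f_1\rangle=0$. ∎

### 4.5 Proof of Theorems 2.1 and 3.1

Suppose that no $M$ works for some $K,C,\varphi,\varepsilon$. For each $k$, choose an instance and a network $\mathcal N$ for which $M=k$ fails. By the profile assumption, the centered $y$ and $t$ lie in $\mathcal T$.

Let $f\in\mathcal V_K$ be the centered output of $\mathcal N$, and let $f_*$ be its projection onto $\mathcal T$. By Lemma 4.4, $f_*\in\mathcal U_K$. Given $\delta\in(0,1)$, there is therefore a sequence $\mathcal P$ of admissible networks, of bounded size and depth at most $K$, whose centered output $p$ satisfies $|p-f_*|\le\delta$. Shift its output so that $\mathbb E\mathcal P(y)=\mathbb E\mathcal N(y)$.

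For large $k$, some admissible $\mathcal Q$ of size $C$ violates (1). Its centered output $q$ lies in $\mathcal T$. Since $\mathcal Q$ has a bounded Lipschitz constant and $|p|\le|f|+1$, we have $|q|\le C'$ with $C'$ independent of $\delta$. Therefore

$$
\varepsilon\le|\langle f-p,q\rangle|=|\langle f_*-p,q\rangle|\le C'\delta .
$$

This is false for small $\delta$, which proves (1) in both cases. The remaining claims of Theorem 3.1 are proved next. ∎

### 4.6 Proof of the Corollaries

*Corollary 2.1.1.* Apply (1) with a larger $C$ and a smaller $\varepsilon$. Expanding the square with $\mathcal Q=\mathcal P(y)-t$ gives (2).

For (3), replace each absolute value in $\mathcal L_y$ by its Huber smoothing with parameter $\mu$. The resulting convex function $\mathcal L^\mu_y$ differs from $\mathcal L_y$ by $O(\mu n)$. Its gradient is a pursuit network whose size depends only on $C$ and $\mu$. By convexity,

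$$
\mathcal L^\mu_y(\mathcal N(y))\ge\mathcal L^\mu_y(\mathcal P(y))+\nabla\mathcal L^\mu_y(\mathcal P(y))^T\big(\mathcal N(y)-\mathcal P(y)\big).
$$

Take expectations and use (1).

In the tied case, the proof of (2) is unchanged. For (3) with symmetric $y$, first replace $\mathcal N(y)$ by $(\mathcal N(y)-\mathcal N(-y))/2$. This does not increase the expected objective, and it makes both $\mathcal N(y)$ and $\mathcal P(y)$ centered. The gradient above is then a tied network. ∎

*Corollary 2.1.2.* Let $\mathcal P$ satisfy (2) for a nearly optimal $\mathcal N$. We may take its output mean to be $\mathbb Et$. Rewrite it so that all intermediate vectors are centered. The only biases in its linear steps are then $-\mathbb Ey$ and $\mathbb Et$.

Fix a small $\delta$. By the profile assumption, each intermediate vector is within $\delta\sqrt n$ of a centered vector whose entries have bounded fourth moments. Clipping its entries at a large level $R$, independent of $n$, therefore changes it by $O(\delta\sqrt n)$.

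Clip the arguments and values of each $F_i$ at $R$. Replace the result by a nearest member of a fixed finite $\delta$-net, in the supremum norm, of the resulting class of bounded Lipschitz functions. Round the sparse weights and the two biases to multiples of $\delta$. The output changes by $O(\delta\sqrt n)$ in $L^2$.

The networks of this form have a common Lipschitz bound, and there are $\exp(O(c\log 2n))$ of them. The supports of the sparse matrices account for the logarithm. Each bias is a lattice point in a ball of radius $O(\sqrt c)$ in $\mathbb R^c$, which allows $e^{O(c)}$ choices. We take these networks as our family.

Next replace $(y,t)$ by sufficiently accurate Lipschitz approximants. By Markov's inequality, with probability at least $1-\varepsilon/2$ this changes all empirical and true root mean squared errors by at most $\delta\sqrt n$.

For the approximants, each empirical root mean squared error is an $O(T^{-1/2})$-Lipschitz function of the sources of the $T$ examples. By Gaussian concentration, for large $T$ it lies within $\delta\sqrt n$ of the true value, except with probability $2e^{-\Omega(Tn)}$. The union bound is at most $\varepsilon/2$ once $Tn$ exceeds a large constant times $c\log2n$. Since $c=n/|\Gamma|$, the stated bound on $T$ suffices. Finally, the optimal root mean squared error is $O(\sqrt n)$, so a small $\delta$ gives the claim. ∎

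## 5 Conclusion

For signals generated by a given set of dictionaries, those dictionaries are the only dense matrices that a network of bounded size needs, at every nonlinear depth. Any gain from freeing the weights can be obtained with sparse connections. For incoherent dictionaries and tied tasks, a fully tied network suffices. This gives a rigorous form to the observation of [1], for coherent and convolutional dictionaries as well as random ones.

The result has limits. The matching network may use many linear passes through the dictionaries between two nonlinear steps, so we do not claim that ML-ISTA itself is optimal. The constant $M$ comes from compactness and is not explicit. Corollary 2.1.2 assumes that the dictionaries are known, and bounds the number of examples rather than the training time. Finally, our losses are sums over sites. They cover recovery, feature estimation and the pursuit objective, but not the single label per image used in the experiments of [1]. Explicit bounds on $M$ and an extension to image-level labels remain open.
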